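# How many periods does the oracle rate need? Minimax bounds for fixed effects varying coefficient panels with Markov covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study when one smooth coefficient of a fixed effects varying coefficient model can be estimated at the oracle rate although the other coefficients are rough. The number of periods $T$ is fixed and the regressors take finitely many values. The covariates form a stationary Markov chain with a smooth marginal density and an unknown transition density bounded away from zero. Let $s$, $\beta$ and $\gamma$ be the Hölder exponents of the target coefficient, the other coefficients and the transition density, and let $q$ be the dimension of the smoothing variable. We construct an estimator that attains the pointwise oracle rate if $\beta+(T-1)\gamma>sq/(2s+q)$. If the inequality is reversed and the support of the regressors is suitably rich, every estimator loses a power of the sample size. This is so even when the marginal law is known and the covariates are almost independent over time. For such supports and every $T\ge3$ we obtain the exact minimax exponent.

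JEL codes: C14, C23

Key Words: Varying coefficients, fixed effects, oracle rate, minimax lower bound, Markov covariates.

## 1 Introduction

This paper deals with the limits of oracle estimation in the panel data model

$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T. \tag{1}$$

Here $m=(m_1,\dots,m_d)^\top$ is unknown, $Z_{it}$ has dimension $q$, and $\mu_i$ may depend on the covariates in any way. First differences eliminate $\mu_i$, but they leave $m$ evaluated at two points. Rodriguez-Poo and Soberón (2014) localize at both points, which gives the rate of a $2q$-dimensional regression. They then show that, under conditions on the bandwidths, one backfitting step restores the $q$-dimensional rate and is oracle efficient. Related estimators are studied in Henderson et al. (2008), Sun et al. (2009) and Qian and Wang (2012).

The result of Rodriguez-Poo and Soberón requires two derivatives of every coefficient, and $T$ affects only its constants. It is natural to ask how far it extends when only the coefficient of interest is smooth. For instance, a treatment effect may vary smoothly with $Z$ while the baseline outcome does not. Differencing brings in the rough terms from a neighbouring period, so the answer depends on how the covariates move over time.

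We answer the question for discrete regressors, when $(X_{it},Z_{it})$ is a stationary Markov chain with a smooth marginal density and a transition density bounded away from zero. Let $m_1$, the other coefficients and the transition density have Hölder exponents $s$, $\beta$ and $\gamma$. The oracle rate $N^{-s/(2s+q)}$ for $m_1(z_0)$ is attainable if

$$\beta+(T-1)\gamma>\kappa:=\frac{q}{2+q/s}. \tag{2}$$

For a class of supports of $X_{it}$, specified in (B.1) below, it is unattainable if the inequality is reversed. Thus each additional period is worth exactly $\gamma$ derivatives of the nuisance coefficients. For the same supports and $T\ge3$ we also find the minimax exponent below the threshold.

The closest earlier results concern cross sections. For additive models, Wahl (2014) bounds the effect of a rough component by a product of two approximation errors, one for that component and one for the design density. For conditional treatment effects, Kennedy et al. (2024) find that the oracle rate fails when the smoothness indices of the propensity score and the baseline regression sum to less than $\kappa$. Hou and Li (2026) prove this under a uniform design and also treat rough designs. Aronow and Lopatto (2026) treat rough designs in variance estimation.

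In these problems the obstacle is the unknown law of a single covariate vector. In our lower bound that law is known, and the whole loss comes from the fixed effects combined with unknown serial dependence. To our knowledge, neither the threshold (2) nor the exponent has appeared before.

We borrow several tools. Multilinear bias corrections truncated jointly in their resolutions come from Robins et al. (2008, 2017). Splitting a dynamical system into resolved and unresolved parts follows Mori (1965). The lower bound compares two mixtures (Tsybakov (2009)), and it uses a quadratic partition of unity and a proximity graph, as do Aronow and Lopatto (2026). Its main new ingredient is the use of the sparse grid weights of Smolyak (1963), in the form given by Wasilkowski and Woźniakowski (1995), to make many hidden channels of serial dependence cancel.

Section 2 presents the model and the estimator. Section 3 gives the upper and lower bounds, Section 4 draws their consequences for the length of the panel, and Section 5 concludes. Both theorems are proved in the Appendix.

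## 2 Statistical model and estimation procedure

Let $V_{it}=(X_{it},Z_{it})$ take values in $\mathcal V=\mathcal X\times[0,1]^q$, where $\mathcal X\subset\mathbb R^d$ is a known finite set. Integrals, densities and the inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability on $\mathcal V$. Write $f$ for the density of $V_{it}$ and $p(v,v')$ for the transition density, and put $\bar T=T-1$.

The target is $m_1(z_0)$, for a fixed $z_0\in(0,1)^q$. We allow $s=\infty$, which means that $m_1$ is constant and $q/s=0$. The construction also uses the exponent $\alpha$ of $f$ and a bound $L$, both introduced in Section 3.

Define
$$\mathcal Kw(v)=\int p(v,v')w(v')\,dv',\qquad \mathcal Iw=\int w .$$
Let $g(x,z)$ be $x^\top m(z)$ minus its integral, and let $b=g-\mathcal Kg$. By the Markov property, for $1\le t\le\bar T$,

$$\mathcal K^tw(v)=E[w(V_{i,1+t})\mid V_{i1}=v],\qquad \mathcal K^{t-1}b(v)=E[Y_{it}-Y_{i,t+1}\mid V_{i1}=v]. \tag{3}$$

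The identity $g=b+\mathcal Kg$ is a population backfitting step: it adds the neighbouring period back to a first difference.

Let $P_\ell$ be the orthogonal projection onto functions that, for each $x$, are polynomials in $z$ on the dyadic cubes of side $2^{-\ell}$. The degree is fixed and is at least as large as every finite smoothness exponent. We write $P_\ell(\cdot,\cdot)$ for its kernel. Let $J$ be the largest integer with $2^{qJ}\le N/\log^9N$, and put
$$P=P_J,\qquad Q_\ell=P_{J+\ell}-P_{J+\ell-1},\qquad U=\mathcal K(I-P).$$

Consider first $T=3$. In $g=b+\mathcal KPg+Ug$, the last term involves resolutions finer than $J$, and it has order $2^{-(\beta+\gamma)J}$. Substituting the identity into that term leaves the smaller remainder $U^2g$. The new terms $Ub$ and $U\mathcal KPg$ need no finer resolution, because by (3) the third period gives direct access to $\mathcal Kb$ and $\mathcal K^2$.

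For general $T$, put $G=I+U+\dots+U^{\bar T-1}$ and $A=G\mathcal KP-\mathcal I$. Repeated substitution and $\mathcal Ig=0$ give $g=Gb+Ag+U^{\bar T}g$. The operator $I-A$ is invertible for large $N$, as shown in the Appendix, so

$$g=g_0+Fg,\qquad g_0=(I-A)^{-1}Gb,\qquad F=(I-A)^{-1}U^{\bar T}. \tag{4}$$

To state the rate, let $\Gamma=\max(2\gamma,\beta+\gamma)$ and $\rho=1-2\gamma/\Gamma$. With $0^0=1$, define

$$\lambda=\min_{k\ge0}\lambda_k,\qquad 
\lambda_k=\frac{\Gamma+\sum_{j=1}^k\rho^{k-j}(\beta+j\bar T\gamma)}{(2+q/s)\Gamma+q\sum_{j=1}^k\rho^{k-j}}. \tag{5}$$

The minimum exists because $\lambda_k\to\infty$. The oracle exponent is $\lambda_0=\kappa/q$. Since $q\lambda_k$ is a weighted mean of $\kappa$ and the numbers $\beta+j\bar T\gamma$, we have $\lambda=\lambda_0$ if and only if $\beta+\bar T\gamma\ge\kappa$.

Choose numbers $c_x$ with

$$\sum_{x\in\mathcal X}c_x=0,\qquad\sum_{x\in\mathcal X}c_xx=(1,0,\dots,0)^\top. \tag{6}$$

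Let $h=N^{-\lambda/s}$. Let $\Pi_h(z,z')$ be the piecewise polynomial projection kernel on $[0,1]^q$ for dyadic cubes of side comparable to $h$. Then $r(x,z)=|\mathcal X|c_x\Pi_h(z,z_0)$ satisfies

$$\|r\|_1\le C,\qquad\|r\|_2^2\le Ch^{-q},\qquad|\langle r,g\rangle-m_1(z_0)|\le CN^{-\lambda}. \tag{7}$$

We expand $\langle r,g\rangle$ by iterating (4). Put
$$\Psi_j(y)=\beta+j\bar T\gamma+2\gamma(y_1+\dots+y_{j-1})+\Gamma y_j .$$
A finite sequence $\boldsymbol\ell=(\ell_1,\dots,\ell_k)$ of positive integers is *admissible* if $\Psi_j(\boldsymbol\ell/J)\le q\lambda$ for all $j\le k$. If $\beta+\bar T\gamma\ge\kappa$, only the empty sequence is admissible. Otherwise we suppose that $T\ge3$. Define

$$\theta_{\boldsymbol\ell}=\langle r,FQ_{\ell_1}\cdots FQ_{\ell_k}g_0\rangle,\qquad \theta_\emptyset=\langle r,g_0\rangle. \tag{8}$$

When $\gamma>\beta$, admissible sequences turn out to have length at most one, and for length one we use instead

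$$\theta_\ell=\langle r,FQ_\ell(g_0-b)\rangle+\langle r,(I-A)^{-1}U^{\bar T-1}Q_\ell Ub\rangle. \tag{9}$$

It remains to estimate these quantities. Multiply out $U=\mathcal K-\mathcal KP$, write $\mathcal K^t=f^{-1}(f\mathcal K^t)$, and make the replacements

$$(I-A)^{-1}\ \to\ \sum_{j=0}^\Lambda A^j,\qquad \frac1f\ \to\ \frac1{2L}\sum_{j=0}^\Lambda\Big(1-\frac{Pf}{2L}\Big)^j,\qquad\Lambda=\lceil\log^2N\rceil. \tag{10}$$

The only unknown factors are now $Pf$, operators $f\mathcal K^tP_\ell$, and a final function $f\mathcal K^{t-1}b$, with $1\le t\le\bar T$. We evaluate each product from the left, starting at $r$, and a star denotes the adjoint. For a given function $u$, by (3), the quantities $Pf$, $(f\mathcal K^tP_\ell)^*u$ and $\langle u,f\mathcal K^{t-1}b\rangle$ have the unbiased estimators

$$\frac1n\sum_iP(V_{i1},\cdot),\qquad\frac1n\sum_iu(V_{i1})P_\ell(V_{i,1+t},\cdot),\qquad\frac1n\sum_iu(V_{i1})(Y_{it}-Y_{i,t+1}), \tag{11}$$

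where each sum runs over a subsample of $n$ individuals.

The factors of a product use disjoint subsamples. In a product with a bounded number of factors, counting a series in (10) as one factor, the sample is divided equally. In a series estimated from $n$ individuals, the $j$th power is estimated by $\hat A_1\cdots\hat A_j$, where $\hat A_i$ uses its own $\lfloor n/(2i^2)\rfloor$ individuals. Different summands may share data. These rules define $\hat\theta_{\boldsymbol\ell}$, and our estimator is

$$\hat m_1(z_0)=\sum_{\boldsymbol\ell\ \text{admissible}}\hat\theta_{\boldsymbol\ell}.$$

## 3 Asymptotic properties and the minimax lower bound

We write $\|\cdot\|_{C^a}$ for the Hölder norm with $\lceil a\rceil-1$ derivatives. Fix $T\ge2$, $0<\beta\le s$, $\gamma>0$, $\alpha>\kappa$ and $L>1$. The model class $\mathcal P$ is defined by the following assumptions.

**(A.1)** The individuals are independent and identically distributed and follow (1). The effects $\mu_i$ are unrestricted, and (6) has a solution.

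**(A.2)** Given $V_{i1},\dots,V_{iT}$, each $v_{it}$ has mean zero and second moment at most $L$.

**(A.3)** $(V_{it})_t$ is a stationary Markov chain with $1/L\le p\le L$, and $\|p((x,\cdot),(x',\cdot))\|_{C^\gamma}\le L$ for all $x,x'$.

**(A.4)** $\|f(x,\cdot)\|_{C^\alpha}\le L$ for all $x$.

**(A.5)** $\|m_1\|_{C^s}\le L$, and $\|m_j\|_{C^\beta}\le L$ for $j\ge2$. If $s=\infty$, then $m_1$ is a constant in $[-L,L]$.

Condition (6) identifies $m_1$ and permits a varying intercept among the other terms. Assumption (A.3) implies $1/L\le f\le L$. Assumption (A.4) removes the cross-sectional difficulty studied by Kennedy et al. (2024). When $s=2$, two derivatives of $f$ suffice in every dimension. The estimator knows neither $f$ nor $p$.

**Theorem 3.1** *Assume (A.1)–(A.5). For large $N$ the following hold uniformly over $\mathcal P$.*

*(i) If $T\ge2$ and $\beta+(T-1)\gamma>\kappa$, then $E\{\hat m_1(z_0)-m_1(z_0)\}^2\le CN^{-2\lambda_0}$.*

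*(ii) If $T\ge3$, then $E\{\hat m_1(z_0)-m_1(z_0)\}^2\le CN^{-2\lambda}(\log N)^C$.*

For the converse we need one condition on the support.

**(B.1)** $d\ge2$, and $\mathcal X$ is the support of a random vector $X$ with two properties. The coordinate $X_1$ is independent of the others and has the moments of $N(0,1)$ up to order $2\lceil4q/\gamma\rceil$. The coordinate $X_2$ takes values in $\{-1,1\}$, and may be the constant $1$.

Gauss–Hermite quadrature supplies such an $X_1$. Let $\pi$ be the law of $(X,Z)$ when $Z$ is uniform and independent of $X$. Define the minimax risk, with the infimum taken over all estimators, by
$$\mathcal R_N=\inf_{\tilde m}\sup_{\mathcal P}E|\tilde m-m_1(z_0)|.$$

**Theorem 3.2** *Assume (B.1), let $T\ge2$, and let $L$ exceed a constant depending on $\pi$. There is $c>0$ such that, for every $\omega>0$ and all large $N$,*
$$\mathcal R_N\ge\max\{cN^{-\lambda_0},\,N^{-\lambda-\omega}\}.$$
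*The bound remains true on the subclass where $V_{it}$ has exactly the law $\pi$, the chain is reversible with $|p(v,v')/f(v')-1|\le\omega$, and the errors are i.i.d. $N(0,1)$, independent of the covariates and the effects.*

On this subclass, removing either the fixed effects or the unknown dependence restores the oracle rate for every $\beta$. To see this, take $r$ with $h=N^{-\lambda_0/s}$.

- If $\mu_i$ is independent of the covariates and has a bounded second moment, average $r(V_{i1})Y_{i1}/f(V_{i1})$.
- If $p$ is known, average $u(V_{i1})(Y_{i1}-Y_{i2})/f(V_{i1})$, where $(I-\mathcal K+\mathcal I)^*u=r$.

Both averages are unbiased for $\langle r,g\rangle$ and have variance $O(1/(Nh^q))$.

Theorem 3.2 does not conflict with Rodriguez-Poo and Soberón (2014). Their limits concern one fixed smooth model, whereas the models in our proof change with $N$ and are controlled only in the norms of (A.3)–(A.5).

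## 4 Choice of the number of periods

The two theorems together give the following result.

**Corollary 4.1** *Under the conditions of Theorem 3.2:*

*(i) if $\beta+(T-1)\gamma>\kappa$, then $\mathcal R_N\asymp N^{-\lambda_0}$;*

*(ii) if $\beta+(T-1)\gamma<\kappa$, then $N^{\lambda_0}\mathcal R_N$ grows at least as a positive power of $N$;*

*(iii) if $T\ge3$, then $\mathcal R_N=N^{-\lambda+o(1)}$, with $\lambda$ as in (5).*

Each $\lambda_k$ with $k\ge1$ increases strictly with $T$. From $T=3$ onwards, therefore, every added period improves the exponent until the oracle value is reached. For example, let $s=2$, $q=4$, $\beta=1/2$ and $\gamma=1/5$. Three periods give the exponent $4/17$, and four give the oracle exponent $1/4$.

The case $s=\infty$, $d=2$, $X_2\equiv1$ is the partially linear fixed effects model. With a Lipschitz nuisance function and a Lipschitz transition density, Corollary 4.1 says that root-$N$ estimation of the slope is possible if $T>q/2$ and impossible if $T<q/2$. For $3\le T\le q/2$ the exponent is $(T+2)/(q+4)$.

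Formula (5) has infinitely many regimes. Fix $\beta<\kappa$ and let $\gamma\downarrow0$. Then $q\lambda_k\to(k+1)\beta/(k+\beta/\kappa)$, and this limit decreases strictly to $\beta$ as $k$ grows. Since $q\lambda\ge\beta$, it follows that $\lambda\to\beta/q$ and that the minimizing $k$ tends to infinity.

## 5 Conclusion

For discrete regressors and Markov covariates satisfying (A.1)–(A.5), the oracle rate survives rough nuisance coefficients when $\beta+(T-1)\gamma>\kappa$. Under (B.1) this threshold is sharp, and for $T\ge3$ the minimax exponent is (5).

The lower bound does not cover a binary $X_1$. For $T=2$ we establish the threshold but not the exponent below it. At and below the threshold the bounds match only up to a factor $N^{o(1)}$. The estimator uses the smoothness exponents and is meant to establish the rate; we make no claim about its constants or its finite sample behaviour.

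## 6 Appendix

Throughout, $N$ is large, and constants do not depend on $N$ or on the member of $\mathcal P$. Put $B=1-(2+q/s)\lambda\in[0,1)$.

**Lemma 6.1** *(a) If $y_1,\dots,y_k\ge0$ and $\Psi_j(y)\le q\lambda$ for all $j\le k$, then $\sum_jy_j\le B$. (b) If $\lambda<\lambda_0$, some such sequence has sum $B$. (c) $q\lambda\le\beta+\bar T\gamma+\Gamma B$.*

*Proof.* Let $B_0=0$ and $B_j=\rho B_{j-1}+(q\lambda-\beta-j\bar T\gamma)/\Gamma$. By (5), $B_j\le B$, with equality exactly when $\lambda_j=\lambda$. The case $j=1$ is (c).

The constraints in (a) say that the partial sums of $y$ satisfy the same recursion with $\le$ in place of $=$. Since $\rho\ge0$, induction gives $\sum_jy_j\le B_k$.

For (b), let $k\ge1$ be the first minimizer in (5) and put $y_j=B_j-B_{j-1}$. Then $\Psi_j(y)=q\lambda$, $\sum_jy_j=B$ and $y_k>0$. As $y_{j+1}=\rho y_j-\bar T\gamma/\Gamma$, all earlier $y_j$ are positive too. ∎

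### Proof of Theorem 3.1

In this proof, the norm $\|\cdot\|$ of an operator is the larger of its norms on $L^2$ and $L^\infty$.

**Step 1: operator bounds.** The projection kernels satisfy $\|P_\ell(v,\cdot)\|_1\le C$ and $\|P_\ell(v,\cdot)\|_2^2\le C2^{q\ell}$. Taylor approximation of $g$, and of $p$ in either argument, gives

$$\|(I-P_\ell)g\|_\infty\le C2^{-\beta\ell},\qquad\|\mathcal K(I-P_\ell)\|+\|(I-P_\ell)\mathcal K\|\le C2^{-\gamma\ell}. \tag{12}$$

Since $1/L\le p\le L$, the operator $\mathcal K$ maps $L^2$ boundedly into $L^\infty$ and contracts oscillations by the factor $1-1/L$. Hence $(\mathcal K-\mathcal I)^j=(\mathcal K-\mathcal I)\mathcal K^{j-1}$ decays geometrically in norm. Fix a power whose norm is at most $1/4$. Any $A'$ sufficiently close to $\mathcal K-\mathcal I$ has norm at most $1/2$ at that power, so

$$\|A'^j\|\le C\varphi^j\quad\text{for a constant }\varphi<1. \tag{13}$$

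By (12), $\|A-(\mathcal K-\mathcal I)\|\to0$, so (13) applies to $A$.

We have $Q_\ell\mathcal I=0$, and every term of $G\mathcal KP$ begins with $\mathcal K$. Therefore $\|Q_\ell A\|$, $\|Q_\ell U\|$ and $\|UQ_\ell\|$ are at most $C2^{-\gamma(J+\ell)}$. Using $F=U^{\bar T}+AF$, we obtain

$$\|F\|\le C2^{-\gamma\bar TJ},\qquad\|FQ_\ell\|\le C2^{-\gamma(\bar TJ+\ell)},\qquad\|Q_{\ell'}FQ_\ell\|\le C2^{-\gamma(\bar TJ+\ell'+\ell)}. \tag{14}$$

The last bound uses $\bar T\ge2$, so that the first and last factors of $U^{\bar T}$ are distinct.

**Step 2: truncation error.** Note that $FP=0$. In case (i), (4), (12) and (14) give
$$|\langle r,g\rangle-\theta_\emptyset|\le C2^{-(\beta+\bar T\gamma)J}=o(N^{-\lambda_0}).$$

Consider case (ii). Admissible sequences have bounded length and entries $O(J)$, so there are at most $(\log N)^C$ of them.

Suppose first that $\gamma\le\beta$, and write $F_{\boldsymbol\ell}=FQ_{\ell_1}\cdots FQ_{\ell_k}$. By (4),
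$$\langle r,F_{\boldsymbol\ell}\,g\rangle=\theta_{\boldsymbol\ell}+\sum_{\ell\ge1}\langle r,F_{(\boldsymbol\ell,\ell)}\,g\rangle .$$
Thus $\langle r,g\rangle-\sum\theta_{\boldsymbol\ell}$ is the sum of $\langle r,F_{\boldsymbol\ell}\,g\rangle$ over the inadmissible sequences whose proper initial segments are admissible. Since $Q_\ell^2=Q_\ell$, (12) and (14) give
$$|\langle r,F_{\boldsymbol\ell}\,g\rangle|\le C2^{-J\Psi_k(\boldsymbol\ell/J)}.$$
For each admissible initial segment, the sum over the last entry is geometric and is at most $C2^{-Jq\lambda}$.

Suppose now that $\gamma>\beta$, so that $\Gamma=2\gamma$. Lemma 6.1(c) and $\bar T\ge2$ give $q\lambda<\beta+2\bar T\gamma$. Hence no sequence of length two is admissible, and $\|F^2g\|_\infty\le C2^{-Jq\lambda}$. By (4) and (9),
$$\langle r,g\rangle=\theta_\emptyset+\sum_{\ell\ge1}\theta_\ell+\langle r,F^2g\rangle .$$
Since $g_0-b=(G-I)b+Ag_0$, we have $\|Q_\ell(g_0-b)\|_\infty\le C2^{-\gamma(J+\ell)}$. Since $\|(I-P)b\|_\infty\le C2^{-\beta J}$, we have $\|Q_\ell Ub\|_\infty\le C2^{-\gamma(J+\ell)-\beta J}$. Consequently $|\theta_\ell|\le C2^{-J\Psi_1(\ell/J)}$, and the inadmissible terms sum to at most $C2^{-Jq\lambda}$.

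In both subcases the truncation error is at most $N^{-\lambda}(\log N)^C$.

**Step 3: variance rules.** Let $\hat H$ be a random operator with mean $H$, computed from $n\ge2^{qJ}$ individuals. We say that it has *cost* $\chi\ge1$ if $\|H\|\le C$ and, for bounded nonrandom $u,w$,

$$E\|(\hat H-H)^*u\|_2^2\le\frac{C\chi2^{qJ}}n\|u\|_2^2,\qquad E\langle(\hat H-H)^*u,w\rangle^2\le\frac{C\chi}n\|u\|_2^2\|w\|_\infty^2. \tag{15}$$

In particular, $E\|\hat H^*u\|_2^2\le C\chi\|u\|_2^2$. We need three rules.

*(a) The estimator of $f\mathcal K^tP_{J+\ell}$ has cost $2^{q\ell}$, and multiplication by the estimator of $Pf$ has cost 1.*

It suffices to bound the second moments of one summand in (11). For the first estimator they are at most $C2^{q(J+\ell)}Eu^2(V_{i1})$ and $C\|w\|_\infty^2Eu^2(V_{i1})$. For the second they are $\int u^2(v)EP(V_{i1},v)^2dv\le C2^{qJ}\|u\|_2^2$ and $E\{P(uw)(V_{i1})\}^2\le C\|uw\|_2^2$.

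*(b) Costs multiply in a product of independent factors with comparable sample sizes.*

Apply (15), conditionally on $\hat H_1$ where needed, to
$$\hat H_1\hat H_2-H_1H_2=(\hat H_1-H_1)H_2+\hat H_1(\hat H_2-H_2).$$
A sum of boundedly many terms has the largest of their costs.

*(c) Let $\hat H_i$ be independent, of cost 1 on about $n/(2i^2)$ individuals, with a common mean $H$ satisfying (13). If $\Lambda^22^{qJ}/n\to0$, then $\sum_{j\le\Lambda}\hat H_1\cdots\hat H_j$ has cost 1.*

The terms of
$$\hat H_1\cdots\hat H_j-H^j=\sum_{i=1}^j\hat H_1\cdots\hat H_{i-1}(\hat H_i-H)H^{j-i}$$
are martingale differences. For $\|u\|_2=1$, the numbers $e_j=E\|(\hat H_1\cdots\hat H_j)^*u\|_2^2$ therefore satisfy
$$e_j\le C\varphi^{2j}+o(1)\sum_{i\le j}\varphi^{2(j-i)}e_{i-1}.$$
Induction gives $e_j\le C'\varphi^j$. The same decomposition then gives (15) for the $j$th product, with $\sum_{i\le j}i^2\varphi^{i-1}\varphi^{2(j-i)}\le j^3\varphi^{j-1}$ in place of $\chi$. The square roots of these numbers are summable, which proves (c).

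**Step 4: conclusion.** The series in (10) are nested at most twice, so every subsample has at least $cN/\log^8N$ members. By the choice of $J$, the size condition in (c) always holds.

The function $1-Pf/(2L)$ has supremum norm bounded away from one. By (a) and (c), the estimator of $1/f$ has cost 1. Its mean is uniformly within $C\Delta_N$ of $1/f$, where
$$\Delta_N=2^{-\alpha J}+N^{-1}=o(N^{-\lambda_0}).$$
By (a) and (b), the estimator of $A$ has cost 1, and its mean is within $C\Delta_N$ of $A$. By (13), (c) and the resolvent identity, the same holds for $(I-A)^{-1}$.

Each $\hat\theta_{\boldsymbol\ell}$ is thus a sum of boundedly many terms of the following form: the last average in (11), evaluated at $u=\hat H^*r$, where $\hat H$ is independent of that average and has cost $2^{q(\ell_1+\dots+\ell_k)}$. Given $u$, the average has mean $\langle u,f\mathcal K^{t-1}b\rangle$ and variance at most $C\|u\|_2^2/N$. Hence, by (7), (15) and Lemma 6.1(a),
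$$|E\hat\theta_{\boldsymbol\ell}-\theta_{\boldsymbol\ell}|\le C\Delta_N,\qquad\operatorname{Var}\hat\theta_{\boldsymbol\ell}\le\frac{C2^{qJB}}{Nh^q}\le CN^{-2\lambda}.$$
There is one admissible sequence in case (i), and there are at most $(\log N)^C$ in case (ii). Combining these bounds with (7) and Step 2 proves the theorem. ∎

### Proof of Theorem 3.2

The bound $cN^{-\lambda_0}$ is classical (Stone (1980)). Take covariates independent over time with law $\pi$, and set $\mu_i$ and $m_2,\dots,m_d$ to zero. Let $m_1$ be plus or minus a smooth bump at $z_0$ of height $c'N^{-\lambda_0}$ and width $N^{-\lambda_0/s}$, or a constant of that size if $s=\infty$. The Kullback–Leibler divergence is $O(c'^2)$, and Pinsker's inequality gives the bound for small $c'$.

Suppose from now on that $\lambda<\lambda_0$, and take $y_1,\dots,y_k$ from Lemma 6.1(b). Fix $\iota\in(0,1)$. Constants may depend on $\iota$, except $C_0$ and $C_1$. For *levels* $\ell=0,1,\dots$, put
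$$\delta_\ell=N^{-(1+(\ell+1)\iota)/q}.$$
Then $N\delta_0^q=N^{-\iota}$ and $\delta_0<h$. Distances in $[0,1]^q$ are taken in the maximum norm.

**Step 1: two families of signed weights.** For integers $n\ge0$, $t\ge1$ and $\tau\in\mathbb N_0^t$, let $c_{t,n}(\tau)$ be the coefficient of $x^{n-|\tau|}$ in $(1-x)^{t-1}$, where $|\tau|=\sum_l\tau_l$. These are Smolyak's weights. They vanish unless $n-t<|\tau|\le n$.

Summing over one coordinate multiplies the generating function by $(1-x)^{-1}$. Hence the marginal of $c_{t,n}$ on any $t'\ge1$ coordinates is $c_{t',n}$, and its total mass is one.

Divide $\{1,\dots,k\bar T\}$ into $k$ consecutive blocks of length $\bar T$. For $\tau\in\mathbb N_0^{k\bar T}$ with blocks $\tau^{(j)}$, put
$$c(\tau)=\prod_{j=1}^kc_{\bar T,\lfloor y_j/\iota\rfloor}(\tau^{(j)}).$$
Then $\sum_\tau c(\tau)=1$, and $\iota|\tau^{(j)}|\le y_j$ whenever $c(\tau)\ne0$. Moreover, if a set $\mathcal C$ of coordinates meets every block, the marginal of $c$ on $\mathcal C$ is supported where

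$$\iota\sum_{l\in\mathcal C}\tau_l\ge B-kT\iota. \tag{16}$$

Next, let $M=\lceil4q/\gamma\rceil$ and $\varpi_\sigma=(-1)^{\sigma-1}\binom M\sigma$ for $\sigma=1,\dots,M$. These Richardson extrapolation weights satisfy

$$\sum_\sigma\varpi_\sigma=1,\qquad\sum_\sigma\varpi_\sigma\sigma^e=0\quad(e=1,\dots,M-1). \tag{17}$$

**Step 2: a weighted tree.** Take a root $o$ of level $\tau_0=0$. For each pair $(\tau,\sigma)$ with $c(\tau)\neq0$, attach to $o$ a path of $k\bar T$ further nodes, called a *leg*. Its node at depth $l$ has level $\tau_l$. The edge from depth $l-1$ to depth $l$ has weight $\sigma\eta_l(\tau)$, where
$$\eta_l(\tau)=N^{-\iota}\delta_{\max(\tau_{l-1},\tau_l)}^\gamma\le N^{-\gamma/q}.$$
The tree is finite and its shape does not depend on $N$. Let $\Phi$ be its symmetric weighted adjacency matrix. For a node $\nu$, let $\delta(\nu)$ be the scale of its level, and let $\Theta_\nu$ be the product of the weights between $o$ and $\nu$.

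Let $\nu$ have depth $l$, in block $j$. Bounding each maximum by a sum gives
$$\iota\Big\{\gamma\sum_{l'\le l}\max(\tau_{l'-1},\tau_{l'})+\beta\tau_l\Big\}\le2\gamma(y_1+\dots+y_{j-1})+\Gamma y_j .$$
Since $l\le j\bar T$ and $\Psi_j(y)\le q\lambda$, we obtain $\Theta_\nu\delta(\nu)^\beta\ge N^{-\lambda-C_1\iota}$. This also holds at the root. Put
$$\epsilon=N^{-\lambda-C_0\iota},\qquad C_0=C_1+1+kT .$$

Define a vector $\mathbf b$ that equals $\epsilon c(\tau)\varpi_\sigma/\Theta_\nu$ at the tip $\nu$ of leg $(\tau,\sigma)$ and vanishes elsewhere. Let $a=(I-\Phi)^{-1}\mathbf b$.

With $\Theta=\operatorname{diag}(\Theta_\nu)$, we have $\Theta\Phi\Theta^{-1}=\Phi_0+o(1)$, where $\Phi_0$ is the nilpotent matrix with ones at the (parent, child) positions. The row of $(I-\Phi_0)^{-1}$ indexed by $o$ consists of ones, and the entries of $\Theta\mathbf b$ sum to $\epsilon$. Therefore

$$a_o=\epsilon\{1+o(1)\},\qquad|a_\nu|\le C\epsilon/\Theta_\nu\le CN^{-\iota}\delta(\nu)^\beta. \tag{18}$$

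**Step 3: the two priors.** Fix a smooth $\psi$ supported in $(-1,1)^q$ with $\sum_{n\in\mathbb Z^q}\psi^2(z-n)=1$. For each node put
$$\xi_\nu(z)=\sum_n\zeta_{\nu n}\,\psi(z/\delta(\nu)-n),$$
with independent standard normal $\zeta_{\nu n}$. Each $\xi_\nu(z)$ is standard normal. The correlation function $\varrho_\ell(z,z')$ of $\xi_\nu$ depends only on the level $\ell$ of $\nu$, and it vanishes when $|z-z'|\ge2\delta_\ell$.

Let $\vartheta(z)=\vartheta_0((z-z_0)/h)$, where $\vartheta_0$ is smooth, supported in $[-1,1]^q$, and has $\vartheta_0(0)=\pi/2$. If $s=\infty$, take $\vartheta\equiv\pi/2$. For $v=(x,z)$ define a vector $w(v)$ by
$$w_o(v)=x_1\sin\vartheta(z)+x_2\xi_o(z)\cos\vartheta(z),\qquad w_\nu(v)=x_2\xi_\nu(z)\quad(\nu\ne o).$$
Under hypothesis $\pm$, let $x^\top m(z)=\pm a^\top w(v)$. That is,
$$m_1=\pm a_o\sin\vartheta,\qquad m_2=\pm\Big(a_o\xi_o\cos\vartheta+\sum_{\nu\ne o}a_\nu\xi_\nu\Big),$$
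and the other coefficients vanish. Let $\mu_i=-T^{-1}\sum_tX_{it}^\top m(Z_{it})$.

Let $\mathcal L(v,v')$ be the density of $N\big(0,\big(\begin{smallmatrix}I&\Phi\\ \Phi&I\end{smallmatrix}\big)\big)$ with respect to $N(0,I)$, evaluated at $(w,w')=(w(v),w(v'))$. With $\Xi=\Phi(I-\Phi^2)^{-1}$,

$$\log\mathcal L=-\tfrac12\log\det(I-\Phi^2)+w^\top\Xi w'-\tfrac12w^\top\Xi\Phi w-\tfrac12w'^\top\Xi\Phi w'. \tag{19}$$

Put $\mathcal L_1(v)=\int\mathcal L(v,v')\,\pi(dv')$, $\mathcal L_0=\int\mathcal L_1\,d\pi$, and
$$\tilde p(v,v')=\mathcal L(v,v')-\mathcal L_1(v)-\mathcal L_1(v')+\mathcal L_0+1 .$$
This kernel is symmetric and integrates to one against $\pi$ in either argument. Under both hypotheses the chain starts from $\pi$ and has transition law $\tilde p(v,v')\pi(dv')$.

Let $\mathcal E$ be the event that all coefficients $\zeta_{\nu n}$ affecting $[0,1]^q$ are at most $\log N$ in absolute value and that

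$$\|\mathcal L_1-1\|_{L^2(\pi)}^2+|\mathcal L_0-1|\le N^{-1-\iota/2}. \tag{20}$$

The two priors draw $\zeta$ conditionally on $\mathcal E$.

On $\mathcal E$, derivatives of order $j$ of $w_\nu$ are $O(\delta(\nu)^{-j}\log N)$. By (18), the norms in (A.5) tend to zero. Row $\nu$ of $\Phi$ is $O(N^{-\iota}\delta(\nu)^\gamma)$. By symmetry, the $(\nu,\nu')$ entries of $\Xi$ and $\Xi\Phi$ are therefore $O(N^{-\iota}\min\{\delta(\nu),\delta(\nu')\}^\gamma)$. Thus (19) has $C^\gamma$ norm $O(N^{-\iota}\log^2N)$, and both $\mathcal L$ and $\tilde p$ tend to 1 in $C^\gamma$. The priors are consequently supported on the subclass described in the theorem.

**Step 4: replacing $\tilde p$ by $\mathcal L$.** We first record a comparison.

*(M) Fix the values of $z$ and $x_2$ at boundedly many points. The expectation of a product of boundedly many factors $\mathcal L$, over $\zeta$ and independent copies of $X_1$, is bounded. It changes by $O(N^{-4})$ if those copies are made standard normal.*

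Indeed, by (19) the product is $e^\Upsilon$, where $\Upsilon$ is a quadratic polynomial in boundedly many variables with coefficients $O(N^{-\gamma/q})$. By (B.1), $\sum_{j<M}\Upsilon^j/j!$ has the same expectation under both laws. The remainder is at most $|\Upsilon|^Me^{|\Upsilon|}$, whose expectation is $O(N^{-M\gamma/q})$. This proves (M).

Call two points *near* if their $z$-coordinates are less than $2\delta_0$ apart. Suppose that $X_1$ is normal and $v'$ is near none of the other points under consideration. Then $w(v')$ is standard normal and independent of the other vectors $w$, so $\mathcal L(v,v')-1$ has conditional mean zero.

For independent $V_1,\dots,V_4$ with law $\pi$, (M) now gives
$$E\|\mathcal L_1-1\|^2_{L^2(\pi)}=E\{\mathcal L(V_1,V_2)-1\}\{\mathcal L(V_1,V_3)-1\}\le C\delta_0^q,$$
$$E(\mathcal L_0-1)^2=E\{\mathcal L(V_1,V_2)-1\}\{\mathcal L(V_3,V_4)-1\}\le C\delta_0^{2q}.$$
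In the second line we used that each of four points is near another with probability $O(\delta_0^{2q})$. By Markov's inequality and the normal tail bound, $\Pr(\mathcal E)\to1$.

Let $\mathbf p=\prod_{t<T}\tilde p(v_t,v_{t+1})$ and $\mathbf L=\prod_{t<T}\mathcal L(v_t,v_{t+1})$, regarded as densities with respect to $\pi^T$. On $\mathcal E$ both are close to 1, and (20) gives $\int(\sqrt{\mathbf p}-\sqrt{\mathbf L})^2=o(1/N)$.

Expand $\mathbf L$ in powers of $\mathcal L-\tilde p$. Each linear term integrates to $\mathcal L_0-1$. Each higher term integrates to $O(\|\mathcal L-\tilde p\|_2^2)$, by the Cauchy–Schwarz inequality. Hence $\int\mathbf L$ and $\int\sqrt{\mathbf p\mathbf L}$ are both $1+o(1/N)$. The $N$-fold products of $\mathbf p$ and $\mathbf L$ are therefore at Hellinger distance $o(1)$, and so at $L^1$ distance $o(1)$, uniformly on $\mathcal E$.

**Step 5: a Gaussian calculation.** Group the $NT$ sample points into *clusters*, the connected components of the nearness relation. Form a bipartite multigraph on individuals and clusters, in which each point is an edge joining its individual to its cluster. Let $\mathcal G$ be the event that this graph is a forest and that each component contains at most $n_0=\lceil2/\iota\rceil$ individuals.

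Under each constructed model, $(Z_{i1},\dots,Z_{iT})$ has a bounded density. A connected set of $n_0+1$ individuals therefore occurs with probability $O(N(N\delta_0^q)^{n_0})=o(1)$. If there is no such set, clusters have diameter $O(\delta_0)$. A cycle through $n\le n_0$ individuals then requires $n$ disjoint pairs of points at distance $O(\delta_0)$, which has probability $O((N\delta_0^q)^n)=o(1)$. Hence $\Pr(\mathcal G)\to1$ uniformly.

Let $\mathbb P_\pm$ be the laws of the data under the two priors. Define finite measures $\mathbb Q_\pm$ in the same way, with three changes: use $\mathbf L$ for $\mathbf p$, leave $\zeta$ unconditioned, and restrict to $\mathcal G$.

Fix all covariates except the vector $\mathbf x$ of first regressors, in a configuration belonging to $\mathcal G$. Suppose for the moment that $\mathbf x$ is standard normal, and stack the vectors $w(V_{it})$ in $\mathbf w$. Before weighting by $\prod_i\mathbf L$, the pair $(\mathbf w,\mathbf x)$ is centred normal, with $\operatorname{Var}\mathbf w=I+R$ and $\operatorname{Cov}(\mathbf w,\mathbf x)=H$. Here:

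- $R$ has zero diagonal blocks. Its block for two distinct points is diagonal, with entries $x_2x_2'\varrho_\ell(z,z')$ at nodes of level $\ell$, and an additional factor $\cos\vartheta(z)\cos\vartheta(z')$ at the root.
- The column of $H$ for a point has one entry that can be nonzero, namely $\sin\vartheta(z)$ at the root coordinate of that point.

Let $S$ have the block $\Phi^{|t-t'|}$ for distinct periods $t,t'$ of one individual, and zero blocks elsewhere. Then $I+S$ is the covariance matrix of independent Gaussian autoregressions with coefficient $\Phi$, so
$$\prod_i\mathbf L=\det(I+S)^{-1/2}\exp\{\tfrac12\mathbf w^\top S(I+S)^{-1}\mathbf w\}.$$
In spectral norm, $\|R\|\le C$ and $\|S\|\to0$. We also have
$$I-(I+R)S(I+S)^{-1}=(I-RS)(I+S)^{-1}.$$
Completing the square in $(\zeta,\mathbf x)$ shows that the weighted measure has mass $\det(I-RS)^{-1/2}$. After normalization it is centred normal, with

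$$\operatorname{Cov}(\mathbf w,\mathbf x)=(I+S)(I-RS)^{-1}H,\qquad\Sigma:=\operatorname{Var}\mathbf x=I+o(1). \tag{21}$$

A nonzero term of $(RS)^n$ moves alternately to another point of the same individual and to another point of the same cluster. This is a non-backtracking walk in a forest, so it visits $n+1$ distinct individuals. We call it a *chain*. It follows that $(RS)^{n_0}=0$ and $\det(I-RS)=1$.

Now return to the discrete law of $\mathbf x$. The weight factorizes over the components of the forest, which involve disjoint sets of coefficients $\zeta$. By (M), its mass is $(1+O(N^{-4}))^N=1+o(1)$. Thus $\mathbb Q_\pm$ has mass at most $1+o(1)$. By Step 4 and $\Pr(\mathcal G)\to1$, the part of $\mathbb Q_\pm$ coming from $\mathcal E$ is within $o(1)$ of $\mathbb P_\pm$ in variation. The remaining part therefore has mass $o(1)$, and $\|\mathbb P_\pm-\mathbb Q_\pm\|\to0$.

The responses are $Y=\pm W\mathbf w+v$, where
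$$(W\mathbf w)_{it}=a^\top w(V_{it})-T^{-1}\sum_{t'}a^\top w(V_{it'}).$$
Their conditional law given the covariates does not depend on the reference law of $\mathbf x$. By (21), under $\mathbb Q_\pm$ it is $N(\pm D\Sigma^{-1}\mathbf x,\Omega)$, with the same $\Omega\ge I$ for both signs and
$$D=W(I+S)\sum_{n<n_0}(RS)^nH .$$
The Kullback–Leibler divergence between these two laws is at most $2|D\Sigma^{-1}\mathbf x|^2$. Both matrices are block diagonal with blocks of bounded size, and $\mathbf x$ has bounded entries. The divergence is thus at most $C\|D\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $D$ does not depend on $\mathbf x$, Pinsker's inequality gives

$$\|\mathbb Q_+-\mathbb Q_-\|^2\le C\,E_0[\|D\|_F^2\,1_{\mathcal G}], \tag{22}$$

where under $E_0$ all $NT$ points are independent with law $\pi$.

**Step 6: cancellation.** We have $\Phi^ta=a-\sum_{l<t}\Phi^l\mathbf b$, and the centring in $W$ removes the term $a$. Each block of $W(I+S)$ is therefore a linear combination, with bounded coefficients, of $\mathbf b^\top\Phi^l$ for $0\le l<\bar T$. Hence each entry of $D$ is such a combination of boundedly many terms

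$$\sin\vartheta(z)\ \mathbf b^\top\Phi^{l_n}R_n\Phi^{l_{n-1}}\cdots R_1\Phi^{l_0}\mathbf e_o,\qquad1\le l_0,\dots,l_{n-1}\le\bar T,\quad0\le l_n<\bar T. \tag{23}$$

Here $z$ is the position of the first point of a chain, $R_1,\dots,R_n$ are the blocks of $R$ for its $n$ near pairs, and $\mathbf e_o$ is the unit vector at the root.

Expand (23) over walks on the tree from the root to a tip. Group together the walks that agree up to their last visit to the root and have the same sequence of depths afterwards. The walks in a group differ only in their final leg $(\tau,\sigma)$, and their common initial part contributes a bounded factor.

Suppose that the final part has $k\bar T+e$ steps. It crosses every edge of its leg, and one crossing of each edge cancels the denominator of $\mathbf b$. What remains is
$$\epsilon\,c(\tau)\,\varpi_\sigma\sigma^e$$
times $e$ factors $\eta_l(\tau)$ and some entries of the $R_j$. None of these further factors depends on $\sigma$. There are three cases.

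1. If $1\le e<M$, the sum over $\sigma$ vanishes by (17).
2. If $e\ge M$, the group contributes $O(\epsilon N^{-4})$.
3. If $e=0$, the final part goes straight to the tip. Let $\mathcal C$ be the set of positive depths at which it meets a factor $R_j$. Distinct factors occur at distinct depths, because $l_0,\dots,l_{n-1}\ge1$.

In the third case, $\mathcal C$ meets every block. Missing the last block would force $l_n\ge\bar T$. Missing an earlier block would force some $l_j\ge\bar T+1$. Up to a bounded factor, the group contributes
$$\epsilon\sum_\tau c(\tau)\prod_{l\in\mathcal C}\varrho_{\tau_l}(z_l,z_l'),$$
where $(z_l,z_l')$ is the near pair used at depth $l$. This sum involves only the marginal of $c$ on $\mathcal C$. By (16), it vanishes unless the near pairs of the chain have distances less than $2\delta_{\ell_1},\dots,2\delta_{\ell_n}$, for some levels of the tree with $\iota\sum_j\ell_j\ge B-kT\iota$. Call such a chain *tight*.

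The first point of a chain and the $2n$ points of its near pairs are distinct. The expected number of tight chains starting in the support of $\vartheta$ is therefore at most a sum of boundedly many terms
$$CN^{n+1}h^q\prod_{j=1}^n\delta_{\ell_j}^q\le CNh^qN^{-B+kT\iota}=CN^{2\lambda+kT\iota}.$$
On $\mathcal G$ there are $O(N)$ chains in all. Hence
$$E_0[\|D\|_F^2\,1_{\mathcal G}]\le C\epsilon^2\big(N^{2\lambda+kT\iota}+N^{-7}\big)\to0,$$
because $C_0>kT$.

By (22) and Step 5, $\|\mathbb P_+-\mathbb P_-\|\to0$. Since $m_1(z_0)=\pm a_o$ under the two priors, every estimator $\tilde m$ satisfies
$$\max_\pm\int|\tilde m\mp a_o|\,d\mathbb P_\pm\ge a_o\{1-o(1)\}=N^{-\lambda-C_0\iota}\{1-o(1)\}.$$
Choosing $\iota<\omega/C_0$ completes the proof. ∎
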